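\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Mnc}{M_{\mathrm{nc}}}
\newcommand{\eps}{\varepsilon}

\title{\bf The Sample Complexity of Distributionally Robust Control Certificates, With and Without a Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

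\begin{document}
\maketitle

\begin{abstract}
We determine how many disturbance trajectories are needed to certify a nearly optimal linear controller under a norm loss and a type-1 Wasserstein shift. Let $T$ be the horizon and $\kappa$ the ratio of the disturbance bound to the Wasserstein radius. We give a certificate that is within a factor $1+\eps$ of the optimal robust risk, with confidence $1-\delta$, from $O(\kappa(T+\log(1/\delta))/\eps^2)$ trajectories, although the controller has order $T^2$ parameters. An explicit plant shows that this rate is optimal in all four quantities. The factor $\kappa T$ is necessary for every stabilizable plant with nonzero input matrix and positive definite weights. On each such plant, the PAC-Bayesian certificate of Herceg and Antunes needs $\Omega(\kappa^2T^2/\eps^2)$ trajectories, for every data-independent prior and every choice of posterior. The upper bound follows from an inequality for Gaussian sums and zonotopes that has no logarithmic factors.
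\end{abstract}

\section{INTRODUCTION}

A controller learned from recorded disturbances may fail because the record is short, or because the disturbances change after deployment. A performance certificate has to cover both effects. It should also be tight, meaning that the certified cost is close to the best robust cost available. Since trajectories are expensive to collect, the number needed for a tight certificate is a basic measure of a certification method.

PAC-Bayesian certificates for control go back to~\cite{Majumdar}. Herceg and Antunes~\cite{HA} recently combined the bound of~\cite{Casado} with type-1 Wasserstein robustness and System Level Synthesis (SLS)~\cite{SLS}. Their loss is $\|M\bw\|$, where $M$ is the weighted closed-loop map and $\bw$ is the disturbance trajectory. Both the robustness penalty and the complexity term are expressed through operator norms of $M$. A later paper~\cite{Herceg} treats quadratic losses without shift. The analysis in~\cite{HA} establishes validity, and leaves open how much data a tight certificate takes.

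Other finite-sample guarantees for distributionally robust (DR) decisions use concentration of the empirical measure~\cite{EK,MB}, at a cost exponential in the dimension of $\bw$, or the complexity of the loss class~\cite{Gao}. For the present loss, at a fixed relative accuracy and up to logarithms, vector contraction~\cite{Maurer} leads to $\kappa^2T^2$ samples and relative deviation bounds~\cite{LLS} lead to $\kappa T^2$. One can also write the Euclidean norm as an average of absolute values and pass to a regularized scalar loss. The rates known for such losses~\cite{Curtin,Alishahi} correspond to $\kappa T^{3/2}$ and $\kappa^2T$. Closest to our upper bound is the theory of sampling subspaces of $L_1$~\cite{Talagrand,CP}, whose estimates carry logarithmic factors.

On the negative side, PAC-Bayesian and information-theoretic bounds are known to be loose for thresholds~\cite{LM} and for specially built convex problems~\cite{Livni}. The reason is that every accurate learner must retain much information. We use the same principle, with a construction that works for an arbitrary given plant.

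\textbf{Contributions:}
First, we prove a certificate that needs no prior and is tight after $O(\kappa(T+\log(1/\delta))/\eps^2)$ samples. Second, for every plant in a class that includes the double integrator of~\cite{HA}, we show that all methods need $\Omega(\kappa T)$ samples, and that the certificate of~\cite{HA} needs $\Omega(\kappa^2T^2/\eps^2)$. Third, we exhibit a fixed plant on which our upper bound is attained up to a universal constant. Thus the sample size of~\cite{HA} can be reduced by a factor of order $\kappa T$, and the resulting rate cannot be improved in general.

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:upper} proves the certificate, Section~\ref{sec:lower} proves the lower bounds for general plants, and Section~\ref{sec:example} contains the example.

\textbf{Notation:} The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_\op$ and $\|\cdot\|_F$. Block $k$ of a stacked vector $\bw$ is $\bw[k]$. We write $x_+=\max(x,0)$, and logarithms are natural.

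\section{Problem formulation}\label{sec:form}

\subsection{System dynamics and control}
Consider the known linear time-invariant plant
\[
x_{k+1}=Ax_k+Bu_k+w_k,\qquad k=0,\dots,T-1,
\]
with $x_k\in\R^{n_x}$. Stack the uncertainty as $\bw=(x_0,w_0,\dots,w_{T-1})\in\R^d$, where $d=(T+1)n_x$ and the blocks are numbered $0,\dots,T$. For stage weights $Q_c\succeq0$ and $R_c\succ0$, the performance output $y$ has blocks $y[k]=(Q_c^{1/2}x_k,R_c^{1/2}u_k)$, with no input in block $T$.

A causal linear controller gives $y=M\bw$. By the SLS parameterization~\cite{SLS}, such controllers correspond to arbitrary linear rules in which $u_k$ depends on $\bw[0],\dots,\bw[k]$. The achievable maps $M$ form an affine space $\M$, and we identify a controller with its map. For a sample $S=(\bw_1,\dots,\bw_n)\sim\D^n$, put
\[
R(M)=\E_{\bw\sim\D}\|M\bw\|,\qquad \widehat R_S(M)=\frac1n\sum_{i=1}^n\|M\bw_i\|.
\]
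Except in Section~\ref{sec:gauss}, we work in the bounded model of~\cite{HA}, which allows any dependence across time.

\begin{assumption}[Bounded trajectories]\label{ass:bounded}
Under $\D$, we have $\|\bw\|\le r$ almost surely.
\end{assumption}

\subsection{Probability}
We use the following published facts.
\begin{itemize}
\item[(F1)] Let $V$ have density proportional to $\exp(-\|v\|^2/2-h(v))$, with $h:\R^d\to\R$ convex, and let $w$ be a unit vector. Then $\langle w,V\rangle$ has the law of $\tau(\xi)$, where $\xi\sim\mathcal N(0,1)$ and $\tau$ is an increasing $1$-Lipschitz bijection of $\R$. This combines Pr\'ekopa's theorem~\cite{Prekopa} and Caffarelli's contraction theorem~\cite{Caffarelli}.
\item[(F2)] If two continuous Gaussian processes on a compact set have equal means and $\Var(X_s-X_t)\le\Var(Y_s-Y_t)$ for all $s,t$, then $\E\sup X\le\E\sup Y$ (Sudakov--Fernique; see~\cite{Chatterjee}).
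\item[(F3)] If $g\sim\mathcal N(0,I_n)$ and $f$ is Lipschitz, then $\E\exp(\inf_x\{f(x)+\|g-x\|^2/2\})\le\exp(\E f(g))$~\cite{BG}.
\item[(F4)] There is a universal $C_0$ such that a uniformly random $s\in\{\pm1\}^{m\times m}$ satisfies $\|s\|_\op\le C_0\sqrt m$ with probability at least $1-2e^{-m}$~\cite[Thm.~4.4.5]{Vershynin}.
\item[(F5)] The two error probabilities of any test between laws $\mu,\mu'$ with $\KL(\mu\|\mu')\le K$ sum to at least $\max\{1-\sqrt{K/2},\,e^{-K}/2\}$~\cite[Ch.~2]{Tsybakov}.
\end{itemize}
Also, the data processing inequality gives, for every event $E$,
\begin{equation}\label{eq:dp}
\KL(\mu\|\mu')\ge\mu(E)\log\frac1{\mu'(E)}-\log2 .
\end{equation}

\subsection{Distributional robustness and Wasserstein distance}
Fix $\rho>0$ and put $\kappa=r/\rho$. The robust risk $R_\rho(M)$ is the supremum of $\E_{\D'}\|M\bw\|$ over all laws $\D'$ on $\R^d$ with $W_1(\D',\D)\le\rho$, for the Euclidean transport cost. As is well known (cf.~\cite{EK}),
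\[
R_\rho(M)=R(M)+\rho\|M\|_\op .
\]
Indeed, Lipschitz continuity gives the upper bound. For the lower bound, translate $\bw$ by $\rho v/t$ with probability $t$, where $v$ is a top right singular vector of $M$, and let $t\to0$. So the robustness penalty is exact, and any slack in a certificate is statistical. We write
\[
\widehat R_{S,\rho}(M)=\widehat R_S(M)+\rho\|M\|_\op,\qquad J^\star=\min_{M\in\M}R_\rho(M).
\]

\subsection{The PAC-Bayesian certificate}
\begin{theorem}[Theorem 2 and Propositions 1--3 of~\cite{HA}]\label{thm:HA}
Let $P$ be a data-independent prior on $\M$ and let $n\ge2$. Put $\sigma(M)=\frac r2\|M\|_\op$ under Assumption~\ref{ass:bounded}, and $\sigma(M)=\|M\Sigma^{1/2}\|_\op$ if $\D$ is Gaussian with covariance $\Sigma$. With probability at least $1-\delta$, every posterior $Q\ll P$ satisfies $\E_QR_\rho\le\beta_P(Q)$, where
\begin{equation}\label{eq:PB}
\beta_P(Q)=\E_Q\widehat R_{S,\rho}+\mathcal C(Q,P),\qquad
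\mathcal C(Q,P)=\sqrt{\frac{2\,\E_Q[\sigma^2]\,(\KL(Q\|P)+\log(n/\delta))}{n-1}} .
\end{equation}
\end{theorem}

\subsection{Problem statement}
\begin{definition}[Tight certificate]
A \emph{learner} maps $S$, possibly at random, to a distribution $Q$ on $\M$ and a number $\beta$. It is \emph{$(\eps,\delta)$-tight} if, for every $\D$ satisfying Assumption~\ref{ass:bounded}, with probability at least $1-\delta$,
\begin{equation}\label{eq:tight}
\E_QR_\rho\le\beta\le(1+\eps)J^\star .
\end{equation}
\end{definition}

Let $n^\star$ be the least $n$ for which a tight learner exists. Let $n_{\mathrm{PB}}$ be the least $n$ for which one exists with $\beta=\beta_P(Q)$ for some prior $P$. The prior may depend on the plant, the weights and $T,n,r,\rho,\eps,\delta$, but not on $S$ or the unknown $\D$. Our goal is to determine $n^\star$ and $n_{\mathrm{PB}}$.

\section{A certificate that is linear in the horizon}\label{sec:upper}

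The argument uses a Gibbs measure on directions $v\in\R^d$ in place of a posterior on controllers. This measure appears only in the proof.

\subsection{Gaussian sums and zonotopes}
We first bound a variance by a first absolute moment.

\begin{proposition}[Variance bound]\label{prop:var}
For $V$ as in (F1) and any $w\in\R^d$,
\[
\Var\langle w,V\rangle\le\sqrt{8/\pi}\,\|w\|\;\E|\langle w,V\rangle| .
\]
\end{proposition}
\begin{proof}
Assume $\|w\|=1$ and write $X=\langle w,V\rangle=\tau(\xi)$. Its median is $x_0=\tau(0)$. For $t\ge0$, let $b=\tau^{-1}(x_0+t)\ge0$. The Gaussian mean excess $\E[\xi-b\mid\xi>b]$ decreases in $b$ and equals $\sqrt{2/\pi}$ at $b=0$. Hence
\[
\E(X-x_0-t)_+\le\E(\xi-b)_+\le\sqrt{2/\pi}\,\Pr(X>x_0+t).
\]
Integration over $t\ge0$ gives $\frac12\E(X-x_0)_+^2\le\sqrt{2/\pi}\,\E(X-x_0)_+$. Adding the same bound for the lower tail, we get
\[
\Var X\le\E(X-x_0)^2\le\sqrt{8/\pi}\,\E|X-x_0|\le\sqrt{8/\pi}\,\E|X|,
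\]
because a median minimizes the mean absolute deviation.
\end{proof}

The supremum in the next statement is the distance from $\sum_ig_i\bw_i$ to the zonotope $a\sum_i[-\bw_i,\bw_i]$. The point is that the bound does not depend on $n$.

\begin{proposition}[Distance to a scaled zonotope]\label{prop:zono}
Let $\bw_1,\dots,\bw_n\in\R^d$ have norm at most $r$, let $a>0$, and let $g\sim\mathcal N(0,I_n)$. Then
\[
\E\sup_{\|v\|\le1}\sum_{i=1}^n\bigl(g_i\langle\bw_i,v\rangle-a|\langle\bw_i,v\rangle|\bigr)\le\sqrt{\frac{8d}{\pi}}\;\frac ra .
\]
\end{proposition}
\begin{proof}
Put $\lambda=\sqrt{\pi/8}\,a/r$ and
\[
h_g(v)=\lambda\sum_i\bigl(a|\langle\bw_i,v\rangle|-g_i\langle\bw_i,v\rangle\bigr).
\]
This function is convex, Lipschitz and positively homogeneous. Given $g$, draw $V$ with density proportional to $\exp(-\|v\|^2/2-h_g(v))$. The gradient of this density integrates to zero, so
\begin{equation}\label{eq:mean}
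\E[V\mid g]=-\E[\nabla h_g(V)\mid g].
\end{equation}
In particular, the conditional mean grows at most linearly in $g$. The conditional covariance is at most $I$ by (F1), so all expectations below are finite.

By homogeneity, $\int\exp(-t^2\|v\|^2/2-t\,h_g(v))\,dv$ is proportional to $t^{-d}$ for $t>0$. Differentiating its logarithm at $t=1$ gives
\begin{equation}\label{eq:scale}
\E\bigl[\|V\|^2+h_g(V)\mid g\bigr]=d .
\end{equation}
Let $X_i=\langle\bw_i,V\rangle$. Differentiating the density gives $\partial_{g_i}\E[X_i\mid g]=\lambda\Var(X_i\mid g)$. By Gaussian integration by parts and Proposition~\ref{prop:var},
\[
\E[g_iX_i]=\lambda\,\E\Var(X_i\mid g)\le a\,\E|X_i| .
\]
Summing over $i$ shows $\E h_g(V)\ge0$. Hence $\E\|V\|^2\le d$ by~\eqref{eq:scale}.

Finally, convexity and homogeneity give $h_g(v)\ge\langle\nabla h_g(V),v\rangle$ for all $v$, almost surely. Averaging over $V$ and using~\eqref{eq:mean}, we get $-h_g(v)\le\langle\E[V\mid g],v\rangle$. Therefore
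\[
\E\sup_{\|v\|\le1}\bigl(-h_g(v)\bigr)\le\E\|V\|\le\sqrt d,
\]
and it remains to divide by $\lambda$.
\end{proof}

\subsection{A uniform bound over closed-loop maps}

\begin{theorem}[Uniform relative bound]\label{thm:upper}
Let Assumption~\ref{ass:bounded} hold, and fix $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every matrix $M$ with $d$ columns satisfies
\begin{equation}\label{eq:uniform}
|R(M)-\widehat R_S(M)|\le\eta\bigl(R(M)+\widehat R_S(M)\bigr)+\frac{\pi r\,(4d+\log(2/\delta))}{\eta\,n}\,\|M\|_\op .
\end{equation}
\end{theorem}
\begin{proof}
We pass from vectors to matrices, then from a mean to an exponential moment as in Vitale's inequality~\cite{Vitale}, and finish by symmetrization with an offset~\cite{LRS,ZH}. Replacing $M$ by $(M^\top M)^{1/2}$ and rescaling, we may let all suprema over $M$ run over $d\times d$ matrices with $\|M\|_\op\le1$. The sample is fixed in the first two steps.

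\emph{Step 1: the mean.} For $\xi\sim\mathcal N(0,I_d)$,
\begin{equation}\label{eq:embed}
\|M\bw\|=\sqrt{\pi/2}\;\E|\langle\bw,M^\top\xi\rangle|,\qquad \E\|M^\top\xi\|\le\|M\|_F\le\sqrt d .
\end{equation}
Consequently, for $a>0$,
\[
\sup_M\sum_i(g_i-a)\|M\bw_i\|\le\sqrt{\pi d/2}\,\sup_{\|v\|\le1}\sum_i(g_i-a)|\langle\bw_i,v\rangle| .
\]
The process on the right has the same mean as the process in Proposition~\ref{prop:zono}, and its increments have no larger variance. By (F2),
\begin{equation}\label{eq:step1}
\E\sup_M\sum_i(g_i-a)\|M\bw_i\|\le 2rd/a .
\end{equation}

\emph{Step 2: the exponential moment.} Let $t_M\in[0,2a]^n$ have entries $(2a/r)\|M\bw_i\|$, and put $f(x)=\sup_M\langle x-a\mathbf 1,t_M\rangle$. For every $x$ and $M$,
\[
f(x)+\tfrac12\|g-x\|^2\ge\langle g-a\mathbf 1,t_M\rangle-\tfrac12\|t_M\|^2\ge\langle g-2a\mathbf 1,t_M\rangle .
\]
By (F3) and~\eqref{eq:step1}, it follows that $\E\exp(\sup_M\langle g-2a\mathbf 1,t_M\rangle)\le e^{4d}$. Choose $2a=\eta\sqrt{2/\pi}$ and let $\zeta_i$ be the sign of $g_i$. Since $\E[g_i\mid\zeta]=\sqrt{2/\pi}\,\zeta_i$, Jensen's inequality gives
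\begin{equation}\label{eq:step2}
\E\exp\Bigl(\frac{2\eta}{\pi r}\sup_M\sum_i(\zeta_i-\eta)\|M\bw_i\|\Bigr)\le e^{4d}.
\end{equation}

\emph{Step 3: symmetrization.} Define
\[
Z_\pm=n\sup_M\bigl\{\pm(R(M)-\widehat R_S(M))-\eta(R(M)+\widehat R_S(M))\bigr\}.
\]
Take an independent copy $(\bw_i')$ of the sample, and write $\ell_i=\|M\bw_i\|$ and $\ell_i'=\|M\bw_i'\|$. By Jensen's inequality and the exchangeability of each pair $(\bw_i,\bw_i')$, the exponential moments of $Z_\pm$ with positive parameter are at most those of
\[
\sup_M\sum_i\bigl(\zeta_i(\ell_i'-\ell_i)-\eta(\ell_i'+\ell_i)\bigr)
\le\sup_M\sum_i(\zeta_i-\eta)\ell_i'+\sup_M\sum_i(-\zeta_i-\eta)\ell_i .
\]
The Cauchy--Schwarz inequality and~\eqref{eq:step2} give $\E\exp(\eta Z_\pm/(\pi r))\le e^{4d}$. Markov's inequality at level $\delta/2$ for each sign proves~\eqref{eq:uniform}.
\end{proof}

\begin{corollary}[Tight certificate]\label{cor:upper}
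Let $\eps\in(0,1]$ and
\[
n\ge 57\,\kappa\,\frac{4d+\log(2/\delta)}{\eps^2}.
\]
Let $\widehat M$ minimize $\widehat R_{S,\rho}$ over $\M$. The learner that returns $\widehat M$ and $\beta=\frac{6+\eps}{6-\eps}\widehat R_{S,\rho}(\widehat M)$ is $(\eps,\delta)$-tight.
\end{corollary}
\begin{proof}
Take $\eta=\eps/6$ and $\gamma=(1+\eta)/(1-\eta)$. Since $18\pi<57$, the last term of~\eqref{eq:uniform} is at most $2\eta\rho\|M\|_\op$. Thus $|R_\rho-\widehat R_{S,\rho}|\le\eta(R_\rho+\widehat R_{S,\rho})$, so each of these two functions is at most $\gamma$ times the other. It follows that $R_\rho(\widehat M)\le\beta\le\gamma^2J^\star$. Finally, $\gamma^2\le1+\eps$ because $(6-\eps)^2\ge24$.
\end{proof}

\begin{remark}[Interpretation and computation]
For $\eta<1$, inequality~\eqref{eq:uniform} gives a valid certificate at every sample size. It multiplies the empirical risk by $\gamma$ and enlarges the radius by a term of order $rd/(\eta(1-\eta)n)$, at fixed confidence. Computing $\widehat M$ is a semidefinite program, and the resulting controller is deterministic.
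\end{remark}

\begin{remark}[Other norms]
The proof applies simultaneously to all losses $\ell(\bw)=\int|\langle v,\bw\rangle|\,d\mu(v)$, with the Lipschitz constant $L$ in place of $\|M\|_\op$. Indeed, $\int\|v\|\,d\mu=\sqrt{\pi/2}\,\E\ell(\xi)\le L\sqrt{\pi d/2}$ replaces~\eqref{eq:embed}. This covers $\|M\bw\|_1$ and sums of Euclidean stage norms.
\end{remark}

\section{Lower bounds via System Level Synthesis}\label{sec:lower}

We now construct disturbances whose first part announces their last part. A good controller must decode most of the announcements, and this takes order $T^2$ bits.

\begin{assumption}[Plant]\label{ass:plant}
The pair $(A,B)$ is stabilizable, $B\ne0$, and $Q_c,R_c\succ0$.
\end{assumption}
In this section, $c,C$ and their indexed versions are positive constants that depend only on $(A,B,Q_c,R_c)$.

\subsection{Lifted responses and the noncausal optimum}
Define the block lower triangular matrix $F$ by
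\[
(Fy)[k]=x_k-Ax_{k-1}-Bu_{k-1},\qquad x_{-1}=0,\quad u_{-1}=0.
\]
Then $\M$ consists of the block lower triangular matrices $M$ with $FM=I$. Let $M_0\in\M$ come from a fixed stabilizing state feedback, and choose $h$ so that $e=Bh$ is a unit vector. There is a $\Gamma\ge1$, independent of $T$, that bounds $\|F\|_\op$, $\|M_0\|_\op$, $\|Q_c^{-1/2}\|_\op$ and $\|R_c^{1/2}h\|$.

Put $G=(FF^\top)^{-1}$ and $\Mnc=F^\top G$. This is the optimal noncausal response used in regret-optimal control~\cite{GH}. Its range is orthogonal to $\ker F$, so every $M\in\M$ satisfies
\begin{equation}\label{eq:pyth}
\|M\bw\|^2=\|\Mnc\bw\|^2+\|(M-\Mnc)\bw\|^2,\qquad \|M\bw\|\ge\|\bw\|/\Gamma .
\end{equation}
In particular, $\|\Mnc\|_\op\le\Gamma$, and $G=\Mnc^\top\Mnc$ satisfies $\Gamma^{-2}I\preceq G\preceq\Gamma^2I$. Reading off the input components of $F^\top G\bw$ shows that the noncausal input satisfies
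\begin{equation}\label{eq:unc}
-h^\top R_c\,u_k^{\mathrm{nc}}=e^\top(G\bw)[k+1].
\end{equation}

\subsection{A family of announced disturbances}
Let $m=\lfloor T/3\rfloor$, $0<\alpha\le\Gamma^{-4}/4$ and $s\in\{\pm1\}^{m\times m}$. Let $\ba_j$ equal $e$ in block $j$ and zero elsewhere. For $j=1,\dots,m$, let $\bb_j$ equal $s_{jk}e/\sqrt m$ in block $2m+k$, for $k=1,\dots,m$, and zero elsewhere. Define
\[
\bz_j=\alpha\ba_j+\bb_j,\qquad\text{so that } \|\bz_j\|\le\sqrt2 .
\]
Call $s$ \emph{regular} if $\|s\|_\op\le C_0\sqrt m$. A controller designed for $s$ can almost match the noncausal cost with bounded gain.

\begin{proposition}[Informed controller]\label{prop:informed}
If $s$ is regular and $m\ge1/\alpha$, there is an $M^s\in\M$ with
\[
\|M^s\|_\op\le C/\alpha,\qquad \|M^s\bz_j\|\le\|\Mnc\bz_j\|+C\alpha\quad\text{for all }j,
\]
where $C$ does not depend on $\alpha$.
\end{proposition}
\begin{proof}
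Let $\chi$ multiply output block $k$ by $\chi_k=\min\{1,(k-m)_+/m\}$, and set
\[
M^s=M_0+\alpha^{-1}(I-M_0F)\,\chi\,\Mnc\sum_{j=1}^m\bb_j\ba_j^\top .
\]
The added term is annihilated by $F$. It reads only blocks up to $m$ and writes only to blocks after $m$. Thus $M^s\in\M$. The norm bound follows from $\|\sum_j\bb_j\ba_j^\top\|_\op=\|s\|_\op/\sqrt m\le C_0$.

Let $x_k$ be the states of the trajectory $\Mnc\bb_j$. Then
\[
(F\chi\Mnc\bb_j)[k]=\chi_{k-1}\bb_j[k]+(\chi_k-\chi_{k-1})x_k .
\]
Since $\chi_{k-1}=1$ wherever $\bb_j[k]\ne0$, we have $F\chi\Mnc\bb_j=\bb_j+\mathbf e_j$ with $\|\mathbf e_j\|\le\Gamma^2/m$. Therefore
\[
M^s\bz_j=\chi\Mnc\bb_j+M_0(\alpha\ba_j-\mathbf e_j),
\]
and the norm of this vector is at most $\|\Mnc\bz_j\|+2\Gamma\alpha+\Gamma^3/m$.
\end{proof}

Say that $M$ \emph{anticipates} $j$ if $\|(M-\Mnc)\bz_j\|\le\Gamma^{-3}/4$. Let $\nu_s(M)$ be the fraction of indices $j$ that $M$ does not anticipate.

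\begin{proposition}[Anticipation is rare]\label{prop:rare}
For fixed $M\in\M$, uniformly random $s$, and $m\ge C$,
\[
\Pr\bigl(\nu_s(M)\le1/2\bigr)\le e^{-c_1m^2}.
\]
The constants do not depend on $\alpha$ or $M$.
\end{proposition}
\begin{proof}
Fix $j$. Let $u$ be the input that $M$ applies on $\bz_j$, and put $q_k=-h^\top R_cu_{2m+k-1}$ for $k=1,\dots,m$. By causality, $q_k$ depends only on $s_{j1},\dots,s_{j,k-1}$. Successive conditioning and $\cosh x\le e^{x^2/2}$ give, for every $\lambda$,
\begin{equation}\label{eq:mart}
\E\exp\Bigl(\lambda\sum_ks_{jk}q_k-\frac{\lambda^2}2\|q\|^2\Bigr)\le1 .
\end{equation}
Define $q^{\mathrm{nc}}$ in the same way from $\Mnc$. By~\eqref{eq:unc}, we have $\|q^{\mathrm{nc}}\|\le\sqrt2\,\Gamma^2$ and
\[
\sum_ks_{jk}q_k^{\mathrm{nc}}=\sqrt m\,\bb_j^\top G\bz_j\ge\sqrt m\,(\Gamma^{-2}-\alpha\Gamma^2)\ge\tfrac34\sqrt m\,\Gamma^{-2}.
\]
If $M$ anticipates $j$, then $\|q-q^{\mathrm{nc}}\|\le\Gamma^{-2}/4$. Hence $\|q\|\le2\Gamma^2$ and $\sum_ks_{jk}q_k\ge\sqrt m/(2\Gamma^2)$. By~\eqref{eq:mart} with $\lambda=\sqrt m/(8\Gamma^6)$, this has probability at most $\exp(-m/(32\Gamma^8))$.

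The events for different $j$ depend on different rows of $s$, so they are independent. A union bound over sets of at least $m/2$ indices gives the bound $2^m\exp(-m^2/(64\Gamma^8))$.
\end{proof}

Averaging Proposition~\ref{prop:rare} over a prior $P$ and using (F4), we find a regular $s$ with $P(\nu_s\le1/2)\le2e^{-c_1m^2}$. For this $s$ and $T\ge C$, Markov's inequality and~\eqref{eq:dp} give
\begin{equation}\label{eq:KL}
\E_Q\nu_s\le1/4\quad\Longrightarrow\quad Q(\nu_s\le1/2)\ge1/2\quad\Longrightarrow\quad\KL(Q\|P)\ge cT^2 .
\end{equation}

\subsection{Sample complexity with and without a prior}

\begin{theorem}[Lower bounds for every plant]\label{thm:lower}
Under Assumption~\ref{ass:plant}, there are $c,C>0$ such that, for all $T\ge C$, $\kappa\ge C$, $\eps\le c$ and $\delta\le1/8$,
\[
n^\star\ge c\,\kappa T\qquad\text{and}\qquad n_{\mathrm{PB}}\ge c\,\frac{\kappa^2T^2}{\eps^2}.
\]
\end{theorem}
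\begin{proof}
We first show that a nearly optimal posterior anticipates most indices. We then compare the information this requires with what the sample provides, and with what~\eqref{eq:PB} charges for it.

By scaling, take $r=2$ and $\rho=2/\kappa$. Put $p=\rho/\alpha^2$. Let $\D_s$ place mass $p/m$ on each $\bz_j$ and the remaining mass at zero. We will fix $\alpha$ depending only on the plant and the weights, so we may assume $p\le1$, $m\ge1/\alpha$ and $\eps\le\alpha$.

\emph{Step 1: nearly optimal posteriors.} Let $s$ be regular. We have $R(\Mnc)\le2\Gamma p$ and $\rho/\alpha=\alpha p$. Proposition~\ref{prop:informed} therefore gives
\begin{equation}\label{eq:Jup}
(1+\eps)J^\star\le R(\Mnc)+C_1\alpha p,
\end{equation}
with $C_1$ independent of $\alpha$. If $M$ does not anticipate $j$, then~\eqref{eq:pyth} and $\|\Mnc\bz_j\|\le2\Gamma$ give
\[
\|M\bz_j\|-\|\Mnc\bz_j\|\ge\Delta:=\sqrt{4\Gamma^2+\Gamma^{-6}/16}-2\Gamma>0 .
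\]
Thus $R_\rho(M)\ge R(\Mnc)+\Delta p\,\nu_s(M)$. Fix $\alpha=\min\{\Gamma^{-4}/4,\Delta/(4C_1)\}$. Then~\eqref{eq:tight} implies $\E_Q\nu_s\le1/4$. Moreover, \eqref{eq:Jup} gives $J^\star\le C/\kappa$.

\emph{Step 2: arbitrary learners.} Draw $s$ uniformly, run a tight learner on $S\sim\D_s^n$, and draw $M\sim Q$. By Step~1, the event $\nu_s(M)\le1/2$ has probability at least $(1-2e^{-m})(1-\delta)/2\ge1/4$. Under the product of the marginal laws of $s$ and $M$, its probability is at most $e^{-c_1m^2}$. By~\eqref{eq:dp}, the mutual information satisfies
\[
I(s;S)\ge I(s;M)\ge c_1m^2/4-\log2 .
\]
Label each sample by its index $j$, or by $0$ if it is zero. The labels are independent of $s$. Given the labels, each nonzero sample takes at most $2^m$ values. Hence $I(s;S)\le npm\log2$, and $n\ge cm/p\ge c'\kappa T$.

\emph{Step 3: the PAC-Bayesian certificate.} Given $P$, choose $s$ as in~\eqref{eq:KL}. Since $\sigma(M)=\|M\|_\op$ here, on the event~\eqref{eq:tight} we have
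\[
\mathcal C(Q,P)\ge c_2\,T\,n^{-1/2}\,\E_Q\|M\|_\op .
\]
Apply Theorem~\ref{thm:upper} with $\eta=\sqrt{d/n}$, and use $R(M),\widehat R_S(M)\le2\|M\|_\op$. With probability at least $3/4$, all $M$ satisfy $R(M)-\widehat R_S(M)\le C_2\sqrt{T/n}\,\|M\|_\op$. The two events intersect. On their intersection, for large $T$,
\[
(1+\eps)J^\star\ge\beta_P(Q)\ge\E_QR_\rho+\frac{c_2T-C_2\sqrt T}{\sqrt n}\,\E_Q\|M\|_\op\ge J^\star+\frac{c_2T}{2\Gamma\sqrt n}.
\]
Since $J^\star\le C/\kappa$, the second claim follows.
\end{proof}

\begin{remark}[The bound on $n_{\mathrm{PB}}$ is sharp up to logarithms]
We have $\rho/\Gamma\le J^\star\le(r+\rho)\Gamma$, so an optimal map has norm at most $(1+\kappa)\Gamma$. Let $P$ be uniform on an operator norm net of this part of $\M$, with mesh $\eps/(4\Gamma(1+\kappa))$. The logarithm of its size is $O(T^2\log(\kappa/\eps))$, and one of its points has robust risk at most $(1+\eps/4)J^\star$. By Hoeffding's inequality, with probability at least $1-\delta$, every point mass on the net satisfies $|R-\widehat R_S|\le\mathcal C$. Since $r\|M\|_\op\le\kappa R_\rho(M)$, the point mass minimizing $\beta_P$ is tight once $n$ exceeds $\kappa^2T^2/\eps^2$ by a logarithmic factor.
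\end{remark}

\begin{remark}[Other PAC-Bayesian bounds]
The obstruction~\eqref{eq:KL} does not depend on the square root in~\eqref{eq:PB}. Any certificate that is at least $c\,r\,\E_Q\|M\|_\op\,\KL(Q\|P)/n$ still needs $\Omega(\kappa T^2)$ samples, because a tight one is at most $C\rho$ on $\D_s$. Priors learned from part of the data are outside the scope of these statements, although the bound on $n^\star$ applies to them.
\end{remark}

\subsection{Gaussian trajectories}\label{sec:gauss}
The quadratic dependence on the horizon also occurs in the second disturbance model of~\cite{HA}.

\begin{proposition}[Gaussian disturbances]
Let Assumption~\ref{ass:plant} hold, with $\rho>0$, $T\ge C$, $\eps\le c$ and $\delta<1$. Fix a prior $P$, and evaluate $\beta_P$ using the true covariance in $\sigma(M)$. If, for every centered Gaussian $\D$, some posterior satisfies~\eqref{eq:tight} with $\beta=\beta_P(Q)$ with probability at least $1-\delta$, then $n\ge cT^2$.
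\end{proposition}
\begin{proof}
The Gaussian family is invariant under scaling, so take $\rho=\alpha^2$. Assume $\eps\le\alpha$, with $\alpha$ to be fixed below. Choose $s$ as in~\eqref{eq:KL}, and let
\[
\bw=\xi_0\ba_0+m^{-1/2}\sum_{j=1}^m\xi_j\bz_j
\]
with independent standard Gaussian $\xi_j$. Replace block column $0$ of $M^s$ by that of $\Mnc$. The result $\widetilde M$ lies in $\M$ and has norm at most $C/\alpha$. By~\eqref{eq:pyth} and Proposition~\ref{prop:informed}, $\E\|(\widetilde M-\Mnc)\bw\|^2\le C\alpha$. Hence
\[
(1+\eps)J^\star\le R(\Mnc)+C\sqrt\alpha\le C .
\]
On the event~\eqref{eq:tight}, identity~\eqref{eq:pyth} and the Cauchy--Schwarz inequality give
\[
\E_Q\E\|(M-\Mnc)\bw\|\le\sqrt{(\E_QR-R(\Mnc))(\E_QR+R(\Mnc))}\le C\alpha^{1/4}.
\]
A centered Gaussian vector $X$ satisfies $\E\|X\|\ge\|(\E|X_i|)_i\|=(\frac2\pi\E\|X\|^2)^{1/2}$. So the left side is at least $c\,\E_Q\sqrt{\nu_s}\ge c\,\E_Q\nu_s$. For a small constant $\alpha$, we get $\E_Q\nu_s\le1/4$, and thus $\KL(Q\|P)\ge cT^2$. Finally, $\sigma(M)\ge\|M\ba_0\|\ge1/\Gamma$, so $cT/\sqrt n\le\mathcal C(Q,P)\le\beta_P(Q)\le C$.
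\end{proof}

For comparison, $O(T)$ samples suffice for this family at fixed $\eps$ and $\delta$. This follows from standard relative covariance estimation~\cite{Vershynin}, since $R(M)$ is monotone in the covariance.

\section{Example}\label{sec:example}

Theorem~\ref{thm:lower} matches Corollary~\ref{cor:upper} in $\kappa$ and $T$. The following plant also gives the dependence on $\eps$ and $\delta$:
\begin{equation}\label{eq:plant}
A=0_{3\times3},\qquad B=(1,0,0)^\top,\qquad Q_c=\operatorname{diag}(1,0,0),\qquad R_c=1 .
\end{equation}
Its last two states act as redundant alarms for a disturbance in the first. At each time step, the learner must find out which alarm is slightly less reliable.

\begin{theorem}[Exact order of the sample complexity]\label{thm:example}
For the plant~\eqref{eq:plant}, and all $T\ge2$, $\kappa\ge20$, $\eps\le1/4000$ and $\delta\le1/8$,
\[
c\,\kappa\,\frac{T+\log(1/\delta)}{\eps^2}\le n^\star\le C\,\kappa\,\frac{T+\log(1/\delta)}{\eps^2},
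\]
where $c,C>0$ are universal.
\end{theorem}
\begin{proof}
The upper bound is Corollary~\ref{cor:upper}. For the lower bound, we compute $J^\star$ exactly on a family of laws and apply Assouad's method. Take $r=2$, so that $\rho=2/\kappa\le1/10$. If $\omega_j$ is the first coordinate of $\bw[j]$, then
\[
\|y\|^2=\omega_0^2+\sum_{j=1}^T\bigl((u_{j-1}+\omega_j)^2+u_{j-1}^2\bigr).
\]

\emph{Step 1: reduction to scalar gains.} In this proof, $\ba_j^+$ and $\ba_j^-$ denote the second and third coordinate vectors of block $j-1$, and $\bb_j$ is the first coordinate vector of block $j$. Let $-k_j^\pm$ be the value of $u_{j-1}$ on the disturbance $\ba_j^\pm$, and put $k_j=k_j^++k_j^-$. Define
\[
\phi(k)=\sqrt{(1-k)^2+k^2},\qquad L(k)=\left\|\begin{pmatrix}1&k\\0&k\end{pmatrix}\right\|_\op .
\]
The input $u_{j-1}$ cannot depend on $\omega_j$. Keeping only the $j$th term of $\|y\|^2$, we get
\begin{equation}\label{eq:gains}
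\begin{aligned}
\|M\ba_j^\pm\|&\ge\sqrt2\,|k_j^\pm|, &\qquad \|M(\ba_j^++\ba_j^-+\bb_j)\|&\ge\phi(k_j),\\
\|M(\ba_1^++\bb_1)\|&\ge\phi(k_1^+), & \|M\|_\op&\ge L(k_1^+).
\end{aligned}
\end{equation}
Suppose each $u_{j-1}$ reads just one of the coordinates $\ba_j^\pm$ and nothing else. Then the first three inequalities are equalities, and $\|M\|_\op=\max_jL(k_j)$.

The function $L$ is even, convex and $\sqrt2$-Lipschitz. The function $\phi$ is convex, with $\phi(3/7)=5/7$ and $\phi'(3/7)=-1/5$. Hence $\psi(k)=\phi(k)+(k-4)/5$ is convex, nonnegative and zero at $3/7$. Since $8/5>\sqrt2$, the function $8\phi+L$ has a minimizer $k_\star\ge3/7$. Its minimum $v_\star$ is at most $9$, the value at $k=0$.

\emph{Step 2: the laws.} Let $t=4000\eps\le1$, $q=\rho/(T-1)$ and $s=(s_2,\dots,s_T)\in\{+,-\}^{T-1}$. The law $\D_s$ places mass $8\rho$ on $\ba_1^++\bb_1$. For each $j\ge2$, it places
\[
\text{mass } q\text{ on }\ba_j^++\ba_j^-+\bb_j,\qquad
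\frac{(1+t)q}5\text{ on }\frac{\ba_j^{s_j}}{\sqrt2},\qquad
\frac q5\text{ on }\frac{\ba_j^{-s_j}}{\sqrt2}.
\]
These masses sum to less than $10\rho\le1$, and the rest is placed at zero. Put $X_j^\pm=\psi(k_j)+t|k_j^\pm|/5\ge0$. By~\eqref{eq:gains} and $|k_j^+|+|k_j^-|\ge k_j$,
\begin{equation}\label{eq:decouple}
R_\rho(M)\ge\rho\,(v_\star+4/5)+q\sum_{j=2}^TX_j^{s_j}.
\end{equation}
Take $k_1^+=k_\star$ and $k_j^{-s_j}=3/7$ for $j\ge2$, with all other gains zero. This controller has norm $L(k_\star)$. It attains equality in~\eqref{eq:decouple} with every $X_j^{s_j}=0$. Therefore $J^\star=\rho(v_\star+4/5)\le10\rho$.

\emph{Step 3: the term in $T$.} We have
\[
X_j^++X_j^-\ge2\psi(k_j)+t|k_j|/5\ge t/20 .
\]
The last inequality is immediate if $k_j\ge1/4$. Otherwise it follows from $\psi(k_j)\ge\psi(1/4)>1/25$.

Given the output $Q$ of a tight learner, estimate $s_j$ by the sign that minimizes $\E_QX_j^\pm$. An error at $j$ forces $\E_QX_j^{s_j}\ge t/40$. By~\eqref{eq:decouple}, on the event~\eqref{eq:tight} the fraction of errors is at most $400\eps/t=1/10$. Its expectation is thus at most $1/10+\delta<1/4$.

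Laws that differ in one sign have divergence $\frac{qt}5\log(1+t)\le qt^2/5$. For uniform $s$, (F5) shows that each sign is estimated wrongly with probability at least $\frac12(1-\sqrt{nqt^2/10})$. It follows that $n\ge5/(2qt^2)\ge c\kappa T/\eps^2$.

\emph{Step 4: the term in $\delta$.} Let $\bw$ be the first coordinate vector of block $0$ with probability $p$, and zero otherwise. Zero input is optimal, and $J^\star=p+\rho$. Compare $p=\rho$ with $p=(1+3\eps)\rho$. For a tight learner, the test $\beta>2(1+\eps)\rho$ distinguishes these cases with both error probabilities at most $\delta$. The divergence of the second law from the first is at most $(3\eps\rho)^2/(\rho(1-\rho))\le10\eps^2\rho$. By (F5),
\[
n\ge\frac{\log(1/(4\delta))}{10\eps^2\rho}\ge\frac{\kappa\log(1/\delta)}{60\,\eps^2}.
\]
Together with Step~3, this proves the theorem.
\end{proof}

\section{Conclusion and Future Work}

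For the norm loss under a type-1 Wasserstein shift, a tight certificate takes order $\kappa T$ trajectories at any fixed small tolerance, on every plant satisfying Assumption~\ref{ass:plant}. The PAC-Bayesian certificate of~\cite{HA} takes the square of this number, even with the best data-independent prior. The full rate $\kappa(T+\log(1/\delta))/\eps^2$ is achieved by a semidefinite program and is optimal for the plant~\eqref{eq:plant}.

We have not shown that the dependence on $\eps$ and $\delta$ is optimal for every plant. The constants are not optimized, and the comparison concerns long horizons and worst-case disturbance laws, which are strongly correlated in time. Determining the rate under weak temporal dependence, and for an unknown plant, are natural next steps.

\end{document}
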